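# A Short Proof that Regular Limit Points of the Augmented Lagrangian Algorithm ALSPG are Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract**

`ALSPG` is an augmented Lagrangian algorithm with bounded multiplier estimates for smooth problems with equality constraints and convex inequality constraints. Its global convergence theory, due to Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos, consists of two theorems. A limit point is stationary for the infeasibility if the gradients of the active inequalities are linearly independent. A feasible limit point is stationary for the original problem if the gradients of all the active constraints are linearly independent. We obtain both theorems from one Fritz John relation, which takes a single passage to the limit in the stopping test. Multiplying this relation by a scalar gives the first theorem, and dividing it by a scalar gives the second. The proof is self-contained and does not need the usual argument that the first-order multiplier estimates are bounded.

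**Key Words:** Augmented Lagrangian methods, global convergence, Fritz John conditions, projected gradients, infeasible stationary points.

## 1 Introduction

Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos (Ref. 1) proposed the algorithm `ALSPG` for the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ \ x\in\Omega, \tag{1}$$

where

$$\Omega=\{x\in\mathbb R^n \mid c_i(x)\le 0,\ i=1,\dots,p\}.$$

Throughout, $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and the $c_i$ are continuously differentiable, and the $c_i$ are convex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The algorithm repeatedly applies the Spectral Projected Gradient method (Ref. 2) to

$$\mathcal L(x,\lambda,\rho)=f(x)+\langle \lambda,h(x)\rangle+\frac{\rho}{2}\|h(x)\|^2 \tag{2}$$

on $\Omega$, keeping the vectors $\lambda$ in a fixed ball.

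The convergence result of (Ref. 1) has two parts. By Theorem 4.1 of that paper, if the active gradients $\nabla c_i$ are linearly independent, every limit point is stationary for

$$\text{Minimize } \|h(x)\|^2 \text{ subject to } x\in\Omega. \tag{3}$$

By its Theorem 4.2, a feasible limit point at which the gradients of all the active constraints are linearly independent is stationary for (1).

These results were later extended to weaker constraint qualifications and more general sets (see Ref. 3, 4, 5, 6). The proofs we know treat the two parts separately. For the first, the optimality condition of the subproblem is divided by the penalty parameter. For the second, one controls the estimates $\mu=\lambda+\rho h(x)$, in the shortest versions by showing that their unboundedness leads to a contradiction, as in (Ref. 7).

Our proposal is to scale $(1,\mu)$ to unit length and take one limit, before asking whether the limit point $x^*$ is feasible, whether $\rho$ diverges, or whether $\mu$ is bounded. The resulting unit vector $(a,u)$ is a Fritz John multiplier, and it satisfies

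$$\|h(x^*)\|\,(a,u)=(0,h(x^*)).$$

Multiplication by $2\|h(x^*)\|$ then gives the first theorem, and division by $a$ gives the second.

The scaling is classical. McShane (Ref. 8) used it to prove the Fritz John conditions at a local minimizer, and Bertsekas and Ozdaglar (Ref. 9) did so with an abstract constraint set. Mehlitz (Ref. 10) derives Fritz John conditions at feasible asymptotically stationary points. Stopping tests scaled by the multipliers appear in (Ref. 11, 12). A vanishing weight on the objective function is also familiar in infeasibility detection (see Ref. 13, 14). Our contribution is the observation that, by the identity above, this one scaling does the work of both convergence proofs.

Section 2 collects two textbook facts about $\Omega$, with proofs. Section 3 recalls the algorithm, and Section 4 proves the two theorems. The argument is compared with earlier ones in Section 5, and Section 6 contains final remarks.

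## 2 The Set $\Omega$

The set $\Omega$ is closed and convex. We assume that it is nonempty and denote by $P$ the orthogonal projection on it. If $w=P(y)$ and $z\in\Omega$, the function $t\mapsto\|w+t(z-w)-y\|^2$ attains its minimum over $[0,1]$ at $t=0$. Therefore,

$$\langle w-y,\ z-w\rangle\ge 0\quad\text{for all } z\in\Omega. \tag{4}$$

For $x\in\Omega$, let $I(x)=\{i\mid c_i(x)=0\}$. The second fact is the Karush-Kuhn-Tucker (KKT) theorem for a linear objective function.

**Lemma 2.1.** *Assume that $x\in\Omega$, that $\{\nabla c_i(x)\}_{i\in I(x)}$ is linearly independent, and that $\langle v,z-x\rangle\ge0$ for all $z\in\Omega$. Then there exist $\beta_i\ge0$ such that*

$$v+\sum_{i\in I(x)}\beta_i\nabla c_i(x)=0.$$

**Proof.** Let $C$ be the matrix with rows $\nabla c_i(x)^T$, $i\in I(x)$. It is surjective, so there is $\bar d$ with $C\bar d<0$ componentwise. If $Cd\le0$ and $\delta>0$, then $x+t(d+\delta\bar d)\in\Omega$ for small $t>0$, whence $\langle v,d+\delta\bar d\rangle\ge0$. Thus $Cd\le 0$ implies $\langle v,d\rangle\ge0$.

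Taking $\pm d$ in the null space of $C$, we see that $v=-C^T\beta$ for some $\beta$. Taking $d$ with $Cd=-e_i$, where $e_i$ is a coordinate vector, we get $\beta_i=\langle v,d\rangle\ge0$. $\square$

As in (Ref. 1), stationarity is understood in the KKT sense. A point $x\in\Omega$ is *stationary for* (3) if the conclusion of Lemma 2.1 holds with $v=\nabla(\|h\|^2)(x)=2h'(x)^Th(x)$. It is *stationary for* (1) if $h(x)=0$ and that conclusion holds with $v=\nabla f(x)+h'(x)^T\mu$ for some $\mu\in\mathbb R^m$. It is *regular* if the vectors $\nabla h_1(x),\dots,\nabla h_m(x)$ and $\nabla c_i(x)$, $i\in I(x)$, are linearly independent.

## 3 The Augmented Lagrangian Algorithm

The data are $x^0\in\Omega$, $L>0$, $\rho_1>0$, a vector $\lambda^1$ with $\|\lambda^1\|\le L$, and positive sequences $\varepsilon_k\to0$ and $\eta_k\to0$. Iteration $k=1,2,\dots$ is as follows.

**Algorithm `ALSPG`** (Ref. 1)

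**Step 1.** *Subproblem.* Find $x^k\in\Omega$ such that

$$\|P(x^k-\nabla_x\mathcal L(x^k,\lambda^k,\rho_k))-x^k\|\le\varepsilon_k. \tag{5}$$

**Step 2.** *Multipliers.* Take any $\lambda^{k+1}$ with $\|\lambda^{k+1}\|\le L$.

**Step 3.** *Penalty parameter.* Set $\rho_{k+1}=\rho_k$ if

$$\|h(x^k)\|_\infty\le\max\{0.1\,\|h(x^{k-1})\|_\infty,\ \eta_k\}, \tag{6}$$

and $\rho_{k+1}=10\rho_k$ otherwise.

The method used to achieve (5) is irrelevant to the analysis. We consider any infinite sequence generated by these steps, and we define $\mu^k=\lambda^k+\rho_kh(x^k)$. By (2),

$$\nabla_x\mathcal L(x^k,\lambda^k,\rho_k)=\nabla f(x^k)+h'(x^k)^T\mu^k. \tag{7}$$

## 4 Global Convergence of Algorithm ALSPG

All the reasoning about the iterates is in the following lemma, which needs no constraint qualification.

**Lemma 4.1.** *Let $x^*$ be a limit point of a sequence generated by `ALSPG`. Then $x^*\in\Omega$, and there is a unit vector $(a,u)\in\mathbb R\times\mathbb R^m$, with $a\ge0$, such that*

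$$\langle a\nabla f(x^*)+h'(x^*)^Tu,\ z-x^*\rangle\ge0\quad\text{for all } z\in\Omega \tag{8}$$

*and*

$$\|h(x^*)\|\,(a,u)=(0,h(x^*)). \tag{9}$$

**Proof.** Since $\Omega$ is closed, $x^*\in\Omega$. Define

$$(a_k,u^k)=\frac{(1,\mu^k)}{\|(1,\mu^k)\|}.$$

By compactness of the unit sphere, there is an infinite set $K\subset\mathbb N$ along which $x^k\to x^*$ and $(a_k,u^k)$ tends to a unit vector $(a,u)$ with $a\ge0$.

Let $w^k$ be the projected point in (5), so that $w^k-x^k\to0$. By (4) and (7), after multiplying by $a_k>0$,

$$\langle a_k(w^k-x^k)+a_k\nabla f(x^k)+h'(x^k)^Tu^k,\ z-w^k\rangle\ge0\quad\text{for all } z\in\Omega.$$

The limit along $K$, with $z$ fixed, is (8).

We turn to (9). Suppose that $\rho_k\to\infty$. Since $\{\lambda^k\}$ is bounded, $v^k=(1,\mu^k)/\rho_k$ tends to $(0,h(x^*))$ along $K$. But $\|v^k\|(a_k,u^k)=v^k$, so (9) follows.

Otherwise, (6) holds for all large $k$. Given $\delta>0$, choose $k_0$ such that both (6) and $\eta_k\le\delta$ hold for $k>k_0$. By induction,

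$$\|h(x^k)\|_\infty\le\max\{0.1^{\,k-k_0}\|h(x^{k_0})\|_\infty,\ \delta\}\quad\text{for all } k\ge k_0.$$

Hence $\|h(x^*)\|_\infty\le\delta$. As $\delta$ is arbitrary, $h(x^*)=0$ and both sides of (9) vanish. $\square$

**Theorem 4.1.** *Let $x^*$ be a limit point of a sequence generated by `ALSPG`, and assume that $\{\nabla c_i(x^*)\}_{i\in I(x^*)}$ is linearly independent. Then $x^*$ is stationary for (3).*

**Proof.** By (8) and Lemma 2.1, there exist $\beta_i\ge0$ such that

$$a\nabla f(x^*)+h'(x^*)^Tu+\sum_{i\in I(x^*)}\beta_i\nabla c_i(x^*)=0. \tag{10}$$

Multiply (10) by $2\|h(x^*)\|$. By (9), the first term vanishes and the second becomes $2h'(x^*)^Th(x^*)$. The coefficients in the sum remain nonnegative. $\square$

In (Ref. 1), linear independence is assumed at every point of $\Omega$, so Theorem 4.1 includes the original statement. The bound $L$ was used only to guarantee that $\lambda^k/\rho_k\to0$ when $\rho_k\to\infty$. Thus the proof also covers this alternative hypothesis, which is mentioned in (Ref. 1).

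**Theorem 4.2.** *Let $x^*$ be a limit point of a sequence generated by `ALSPG`, and assume that $h(x^*)=0$ and that $x^*$ is regular. Then $x^*$ is stationary for (1).*

**Proof.** Regularity implies the hypothesis of Theorem 4.1, so (10) holds. If $a=0$, then $\|u\|=1$ and (10) contradicts regularity. Therefore $a>0$, and dividing (10) by $a$ gives the KKT conditions of (1). $\square$

Feasibility was not used to show that $a>0$. Since (9) gives $a\|h(x^*)\|=0$, a regular limit point is automatically feasible.

## 5 Comparison with Earlier Proofs

### 5.1 The original proof

In (Ref. 1), the KKT conditions of the projection problem are written along the sequence. This brings in multipliers for the $c_i$ at every iteration and requires tracking the inactive constraints. For Theorem 4.1, those multipliers are rescaled twice, with separate cases according to their growth. For Theorem 4.2, the convergence of $\mu^k$ is deduced from that of a sequence of pseudo-inverses, and a further projection problem is then analysed.

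None of this is needed in Section 4. The functions $c_i$ enter only in (10), at the point $x^*$.

### 5.2 The shortest later proofs

The shortest route we know in the literature combines Theorems 3.6 and 3.8 of (Ref. 6) with the multiplier argument in the proof of Theorem 1 of (Ref. 7). Those results are written without the set $\Omega$, which can be accommodated by normal cones as in (Ref. 5). For problem (1), the route has five steps:

1. Show that limit points are feasible if $\{\rho_k\}$ is bounded.
2. If $\rho_k\to\infty$, divide the optimality condition of the subproblem by $\rho_k$ and pass to the limit.
3. At a regular feasible limit point, suppose that $\{\mu^k\}$ is unbounded. Extract a subsequence, divide the condition by $\|\mu^k\|$, and pass to the limit to reach a contradiction.
4. Extract a convergent subsequence of $\{\mu^k\}$ and pass to the limit in the unscaled condition.
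5. Express the normal vectors to $\Omega$ by means of the active gradients.

We keep steps 1 and 5. Steps 2, 3 and 4, which take three different limits in the optimality condition, are replaced by the one limit (8) and the identity (9). The lemma on boundedness of $\{\mu^k\}$ disappears, together with the distinction between bounded and unbounded multipliers.

Using Fritz John conditions at feasible points, as in (Ref. 8, 9, 10), merges steps 3 and 4 but leaves step 2 as a separate argument. Identity (9) removes that argument as well. The gain therefore concerns the convergence result as a whole: for Theorem 4.1 alone, steps 1, 2 and 5 are about as short as our proof.

## 6 Final Remarks

We have proved both global convergence theorems of (Ref. 1), under the original hypotheses, from the single relation (10). Beyond the projection inequality and Lemma 2.1, the proof uses only continuity and the compactness of the unit sphere.

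Lemma 4.1 uses nothing about $\Omega$ except that it is closed and convex. For any such set, (8) and (9) show that every limit point satisfies $\langle h'(x^*)^Th(x^*),z-x^*\rangle\ge0$ for all $z\in\Omega$. This is the known form of Theorem 4.1 that needs no constraint qualification. On the other hand, KKT results under conditions such as constant positive linear dependence (Ref. 3) require further arguments and are not reproved here.
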